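# How Deep Must FENet Be to Beat the Functional CUSUM? An Equivalence with Iterated Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring systems often record one curve per day, and the first sign of a fault may be a small lasting shift in the mean curve. The Functional Embedding Neural Network (FENet) looks for such a shift by applying a ReLU network to the inner products of $T$ curves. One hidden layer reproduces the functional CUSUM (FCUSUM) test, which detects changes $\delta$ with $\|\delta\|^2$ of order $1/T$. We characterize the depth needed to do polynomially better, for independent Gaussian curves whose covariance eigenvalues decay regularly like $j^{-\alpha}$. Among networks of polynomial size, three tasks need the same depth, up to an additive constant and a polynomial change of problem size. The first is to detect just one sequence of changes with $\|\delta\|^2\le T^{-1-\gamma}$, for some $\gamma>0$. The second is to attain the minimax rates of covariance-weighted testing, which reach $T^{-\alpha-1/2}$. The third is to approximate an entry of an arbitrary product of plane rotations. Depth $O(\log T)$ suffices. Constant depth does not, whatever the shape of the change, unless logarithmic space is contained in nonuniform $\mathsf{TC}^0$. Without any complexity assumption, one hidden layer needs weight norm $\exp(T^c)$ to bring the cross-entropy on such changes noticeably below that of guessing. The main tool is a random affine map that turns a worst-case matrix product into a Gram matrix from the given change-point model.

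## 1 Introduction

An operator who monitors daily traffic profiles wants to notice a persistent change while it is still small. The usual variation of such profiles is concentrated in a few directions. A change that is tiny compared with the total noise can therefore be large compared with the noise in its own direction. One reason to replace a fixed statistic by a trained network is the hope that the network will exploit this.

Statistically, the task is to detect a mean change in a functional time series. Classical tests either project onto leading principal components [Berkes et al., 2009] or take the norm of the whole CUSUM process [Aue et al., 2018]. More recent tests weight the CUSUM process by a regularized inverse covariance [Kirch et al., 2026, Zhao and Feng, 2026]. In kernel two-sample testing, such weighting is known to improve the separation rate [Hagrass et al., 2024].

Neural detectors developed along another line. Li et al. [2024] showed that CUSUM tests are small neural networks. Xu et al. [2026] carried this idea to curves with FENet, which applies a network to a linear transform of the Gram matrix of the sample. Their theory uses FCUSUM as the benchmark, while their experiments suggest that other networks on the same embedding can do better. This leaves open how much better a FENet can be, and which architectures can realize the improvement.

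Existing depth separations do not answer this question. They concern targets chosen to be hard [Eldan and Shamir, 2016, Daniely, 2017, Safran et al., 2024, Ren et al., 2026], and general lower bounds at larger constant depth meet barriers from circuit complexity [Vardi and Shamir, 2020]. The closest statistical precedent is Moitra et al. [2020], who construct a broadcast model on trees in which inference is $\mathsf{NC}^1$-hard. In our problem the model cannot be designed: the noise may be Brownian motion, and the change function is arbitrary.

Our contributions, all for independent Gaussian curves with regularly and polynomially decaying eigenvalues, are as follows.

1. We give a worst-case to average-case reduction from products of orthogonal matrices to change-point detection. It works for every change function that is polynomially below the FCUSUM scale. It is affine, so it costs no layers.

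2. We prove that a polynomial gain over FCUSUM is equivalent in depth to iterated multiplication of rotations. If polynomial-size FENets of some depth achieve any such gain, for one covariance and one sequence of changes, then essentially the same depth achieves the covariance-weighted minimax rates for every covariance in the class.

3. We show that logarithmic depth suffices, and that constant depth and polynomial size do not unless $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0$. We also prove unconditional lower bounds for one hidden layer under cross-entropy loss and for polynomial activations.

The reduction uses the clock construction of Feynman [1986]. Montanaro and Shao [2024] combined that construction with polynomial duality and tridiagonal matrices to prove worst-case hardness of evaluating matrix functions. The new step is to realize the clock inside a *prescribed* covariance operator, starting from a *prescribed* change function. The input then only rotates the curves, which the Gram matrix cannot see.

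Section 2 introduces the model and the computational problems. Section 3 states the results, and Section 4 applies them to a level shift in Brownian curves. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

Let $\mathcal H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm, $d_{TV}$ for total variation distance and $x_+=\max(x,0)$. Put $\operatorname{ramp}(x)=x_+-(x-1)_+$. Unless stated otherwise, positive constants depend only on the parameters of Assumption 1 below. The constants $c,C$ may change at each appearance.

### 2.1 Functional Time Series with a Change Point

We observe

$$X_t=\mu+u_t\delta+\epsilon_t,\qquad u_t=\mathbb I(t>t^*),\qquad t=1,\dots,T,\tag{1}$$

where $\mu,\delta\in\mathcal H$, $T\ge2$, and the noise has covariance operator $\Sigma$ with eigenpairs $(\lambda_j,\phi_j)$. The Gram matrix is $\mathbf S_{\mathbf X}=(\langle X_t,X_{t'}\rangle)_{t,t'\le T}$. Let $P_\delta$ be its law when $\mu=0$.

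A classifier $h$ of the Gram matrix *detects* $\delta$ if

$$P_\delta(h=1)-P_0(h=1)\ge 1/4.\tag{2}$$

Our lower bounds allow the classifier to be tailored to $\Sigma$, $\delta$ and $t^*$. They therefore hold for every training method and any number of labels.

### 2.2 FCUSUM and FENet

Let $\mathbf v_t\in\mathbb R^T$ have entries $\{\mathbb I(i\le t)-t/T\}/T$, $i\le T$. The embedding of Xu et al. [2026] is

$$\tilde{\mathbf x}=(\mathbf S_{\mathbf X}\mathbf v_1,\dots,\mathbf S_{\mathbf X}\mathbf v_{T-1}).$$

A *network* has ReLU hidden units, an affine output $f$ and arbitrary real weights. Its classifier is $\mathbb I\{f>0\}$. Its *depth* is the number of hidden layers, and its *size* is the number of hidden units. A *FENet* is a network with input $\tilde{\mathbf x}$.

FCUSUM thresholds $\max_tT\mathbf v_t^\top\mathbf S_{\mathbf X}\mathbf v_t$ and is a FENet of depth one [Xu et al., 2026, Theorem 1]. For $T/4\le t^*\le3T/4$, it detects $\delta$ once $T\|\delta\|^2$ exceeds a constant. Accordingly, we say that a classifier detecting $\delta$ achieves the *gain*

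$$R=\frac1{T\|\delta\|^2}.$$

### 2.3 Covariance-Weighted Statistic

Our upper bounds implement a sample-split ridge statistic. Suppose $T/4\le t^*\le3T/4$ and put $q=\lfloor T/12\rfloor$. For $t\le3q$, let $D_t=(X_{T+1-t}-X_t)/\sqrt2$. Given $n\le q/2$, define

$$Y=q^{-1/2}\sum_{t=1}^qD_t,\qquad Y'=q^{-1/2}\sum_{t=q+1}^{2q}D_t,\qquad E_i=\frac{D_{2q+2i}-D_{2q+2i-1}}{\sqrt2}\quad(i\le n).$$

With $\hat\Sigma=n^{-1}\sum_iE_i\otimes E_i$, the statistic at resolution $k$ is

$$Q=\langle Y,(\hat\Sigma+\lambda_k)^{-1}Y'\rangle.\tag{3}$$

It is aimed at the alternatives

$$\Theta_k=\{\delta:T\langle\delta,(\Sigma+\lambda_k)^{-1}\delta\rangle\ge C_0\sqrt k\},\tag{4}$$

where $C_0$ is a sufficiently large constant. This class contains a multiple of $\phi_k$ with $T\|\delta\|^2=2C_0\lambda_k\sqrt k$.

### 2.4 Iterated Products

We compare detection with two problems that have no statistical content.

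**$\mathrm{Perm}_K$.** Given $K\times K$ permutation matrices $O_1,\dots,O_K$, decide whether $(O_K\cdots O_1)_{11}=1$.

**$\mathrm{Rot}_K$.** Here $K\ge8$ is a power of two. Each of $O_1,\dots,O_K$ rotates one coordinate plane of $\mathbb R^K$ by a multiple of $2\pi/K$, and is given by a one-hot code. Decide the sign of $(O_K\cdots O_1)_{11}$, promised that its absolute value is at least $1/K$.

A network *solves* a problem if its classifier is correct on every admissible input.

The nonuniform class $\mathsf{TC}^0$ consists of the problems solved by majority circuits of constant depth and polynomial size. We use two published facts. First, computing a specified entry of an iterated product of permutation matrices is complete for $\mathsf{LOGSPACE}$ under first-order projections [Immerman and Landau, 1995]. Second, Boolean functions computed by piecewise-linear networks of constant depth and polynomial size lie in $\mathsf{TC}^0$, even with arbitrary real weights [Maass, 1997]. The hypothesis $\mathsf{LOGSPACE}\not\subseteq\mathsf{TC}^0$ follows from the standard conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$.

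## 3 Asymptotic Properties

All results use the following assumption.

**Assumption 1** *The $\epsilon_t$ are independent centered Gaussian elements with covariance $\Sigma$. The $\phi_j$ form an orthonormal basis of $\mathcal H$. For some $\alpha>1$, $\beta\in(0,1]$ and $\kappa\ge1$,*

$$\kappa^{-1}j^{-\alpha}\le\lambda_j\le\kappa j^{-\alpha},\qquad 0\le\lambda_j-\lambda_{j+1}\le\kappa j^{-\beta}\lambda_j\qquad(j\ge1).$$

Brownian motion and the Brownian bridge satisfy it with $\alpha=2$ and $\beta=1$.

Theorem 1 says that one can simulate data whose change is multiplied by an entry of a long matrix product, without multiplying any two of the matrices.

**Theorem 1 (Affine simulation)** *Under Assumption 1, there is a constant $a$ with the following property. For all $T,t^*,\delta$, all $K\ge2$ and all $x,y\in\mathbb R^K$, there is a random affine map $\mathbf S:(\mathbb R^{K\times K})^K\to\mathbb R^{T\times T}$ such that, for all orthogonal $O_1,\dots,O_K$,*

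$$d_{TV}\big(\operatorname{Law}\mathbf S(O_1,\dots,O_K),\,P_{s\delta}\big)\le K^a|x||y|\sqrt T\|\delta\|,\qquad s=x^\top O_K\cdots O_1y.\tag{5}$$

The bound is useful when $\delta$ lies well below the FCUSUM scale. A detector for such a change then becomes a multiplier of matrices.

**Theorem 2 (Every large gain computes a product)** *Under Assumption 1, suppose a FENet of depth $L$ and size $W\ge1$ detects some $\delta$ with gain $R$. Then, for every $2\le K\le(R/400)^{1/(2a)}$, a network of depth $L+1$ and size at most $CWK^2\log K$ solves $\mathrm{Perm}_K$.*

**Corollary 1** *Suppose Assumption 1 holds and $\mathsf{LOGSPACE}\not\subseteq\mathsf{TC}^0$. Let $\gamma>0$. Take any change locations and any changes $\delta_T$ with $\|\delta_T\|^2\le T^{-1-\gamma}$. No family of FENets of bounded depth and polynomial size detects $\delta_T$ for all large $T$.*

Under this hypothesis, FCUSUM has the best rate exponent available at constant depth and polynomial size, separately for every shape of change. The next theorem shows what additional layers achieve.

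**Theorem 3 (Gains from depth)** *Under Assumption 1, there are constants $c_0,C_0,C$ such that the following holds for all integers $2\le k\le c_0T$ and $1\le d\le\log_2k$. Some FENet $f$ with values in $[-2,2]$ has depth at most $Cd$, size at most $k^{Ck^{1/d}}$ and weights of magnitude at most $Tk^{Ck^{1/d}}$, and satisfies*

$$\mathbb P(f=-2)\ge0.9\ \text{ if }\delta=0,\qquad\mathbb P(f=2)\ge0.9\ \text{ if }\delta\in\Theta_k,\tag{6}$$

*for every $\mu$ and every $t^*\in[T/4,3T/4]$.*

Taking $k\asymp T$ and $d=\lfloor\log_2k\rfloor$ gives polynomial size, depth $O(\log T)$ and gains of order $T^{\alpha-1/2}$. Taking $d$ fixed and $k\asymp(\log T)^{d/2}$ shows that constant depth and polynomial size can gain any fixed power of $\log T$. Thus $T^{-\gamma}$ in Corollary 1 cannot be replaced by a negative power of $\log T$.

The order $\sqrt k$ in (4) is minimax even for tests that see the curves, by the usual random-sign argument [Ingster and Suslina, 2003]. Indeed, take $\delta=\omega\sum_{j\le k}\pm\sqrt{\lambda_j}\phi_j$ with $T\omega^2=c/\sqrt k$. The quadratic form in (4) is at least $c\sqrt k/2$. The mixture over signs has $\chi^2$-divergence at most $\cosh^k(T\omega^2)-1\le e^{c^2/2}-1$ from the null.

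We can now state the main result. Let $\ell:[1,\infty)\to[0,\infty)$ be nondecreasing. Call a family of networks indexed by $N$ *$\ell$-deep* if, for some constant $B$ depending on the family, its members have size at most $N^B$ and depth at most $\ell(N^B)+B$.

**Theorem 4 (Depth equivalence)** *Under Assumption 1, the following are equivalent for every such $\ell$.*

*[i] For some $\gamma>0$, some change locations and some $\delta_T$ with $\|\delta_T\|^2\le T^{-1-\gamma}$, an $\ell$-deep family of FENets detects $\delta_T$ for all large $T$.*

*[ii] For every sequence $2\le k_T\le c_0T$, an $\ell$-deep family of FENets satisfies (6) with $k=k_T$, for every $\mu$ and every $t^*\in[T/4,3T/4]$.*

*[iii] An $\ell$-deep family of networks solves $\mathrm{Rot}_K$.*

No complexity hypothesis enters Theorem 4. Statement [i] asks for an arbitrarily small improvement of the exponent on a single instance, while [ii] asks for the minimax rate at every resolution up to order $T$. Since [iii] does not mention $\Sigma$, the required depth is the same for all covariances in Assumption 1. The theorem also explains the hypothesis in Corollary 1: removing it would prove $\mathrm{Rot}\notin\mathsf{TC}^0$.

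Unconditional bounds are possible for the one-hidden-layer classes analyzed by Xu et al. [2026], under the loss they use for training. For $f=\theta_0+\sum_i\theta_i(\mathbf w_i^\top\tilde{\mathbf x}+b_i)_+$, put $\|f\|_*=\sum_{i\ge1}|\theta_i||\mathbf w_i|$. The cross-entropy risk of an output $f$ is

$$\mathcal R(f)=\tfrac12\mathbb E_{P_0}\log(1+e^{f})+\tfrac12\mathbb E_{P_\delta}\log(1+e^{-f}).$$

Guessing has risk $\log2$. The networks of Theorem 3 have risk below $1/3$ on $\Theta_k$.

**Theorem 5 (Unconditional bounds)** *Under Assumption 1, there are $c,C>0$ such that the following hold whenever $\delta\ne0$ and $R=1/(T\|\delta\|^2)\ge C$.*

*[i] Every FENet of depth one and any size with $\|f\|_*\le\exp(R^c)$ has $\mathcal R(f)\ge\log2-R^{-c}$.*

*[ii] If $p$ is a polynomial and $\mathbb I\{p(\mathbf S_{\mathbf X})>0\}$ detects $\delta$, then $\deg p\ge R^c$. In particular, if ReLU is replaced by a polynomial activation of degree $r\ge2$, detection requires depth at least $c\log R/\log r$, whatever the size and weights.*

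**Remark 1** *Theorems 1 and 2 and Corollary 1 also hold for serially dependent Gaussian noise with $\operatorname{cov}(\epsilon_t,\epsilon_{t'})=\Gamma_{tt'}\Sigma$, provided $\Gamma\succeq cI$ uniformly in $T$. In the proof of Theorem 1, give each column $(g_{tj})_{t\le T}$ covariance $\Gamma$. Only the constant in (7) changes.*

**Remark 2** *Reading the curves directly does not help when their eigenfunctions are unknown. Let $\delta_T$ lie in $\mathcal H_T=\operatorname{span}(\phi_1,\dots,\phi_T)$. Corollary 1 also applies to networks that read coordinates in an orthonormal basis of $\mathcal H_T$ and must have both errors at most $1/3$ for every such basis. The reason is that the simulated curves in the proof of Theorem 1 are themselves affine in the input, and the rotation $U$ there preserves $\mathcal H_T$ once $T$ is a large enough power of $K$.*

## 4 An Example: Level Shifts in Brownian Curves

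Let the noise be Brownian motion, let $t^*=\lfloor T/2\rfloor$, and let $\delta$ be the constant function of height $\omega$. Here $\lambda_j=\{(j-1/2)\pi\}^{-2}$ and $\langle1,\phi_j\rangle^2=2\lambda_j$. Hence

$$\langle\delta,(\Sigma+\lambda_k)^{-1}\delta\rangle=2\omega^2\sum_j\frac{\lambda_j}{\lambda_j+\lambda_k}\ge\omega^2k,$$

and $\delta\in\Theta_k$ whenever $T\omega^2\ge C_0/\sqrt k$. Table 1 lists the consequences.

Table 1: Detecting a level shift of height $\omega$ for all large $T$. Here $d$ and $\gamma>0$ are fixed.

| Classifier | Height $\omega$ | Conclusion |
|---|---|---|
| FCUSUM | $CT^{-1/2}$ | Detects |
| Depth $O(d)$, polynomial size | $CT^{-1/2}(\log T)^{-d/8}$ | Detects |
| Depth $O(\log T)$, polynomial size | $CT^{-3/4}$ | Detects |
| Bounded depth, polynomial size | $T^{-1/2-\gamma}$ | Impossible unless $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0$ |
| Depth one, polynomial weight norm | $T^{-1/2-\gamma}$ | Risk at least $\log2-o(1)$ |

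An observer who knows that the noise vanishes at the origin can read the shift exactly from $X_T(0)-X_1(0)$. The Gram matrix contains no such landmark, so a FENet must find the quiet directions from the sample. That computation is what requires depth.

## 5 Conclusion and Discussion

Under Assumption 1, FENet can improve on FCUSUM by a polynomial factor. At polynomial size, doing so takes the depth of iterated multiplication of rotations. Unless $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0$, neither more labels nor polynomially more width lets a fixed number of layers achieve it. This supports either letting depth grow with $T$ or computing a regularized inverse in the embedding itself.

Several questions remain. Whether logarithmic depth is necessary is now a question about $\mathrm{Rot}_K$, and we do not settle it. The upper bounds are proved only for independent Gaussian noise. Assumption 1 excludes geometric eigenvalue decay, and Theorem 5[i] concerns cross-entropy rather than 0–1 loss. The exponents in the lower bounds are not optimized, and the results make no numerical prediction for short windows.

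## A Additional Theoretical Results and Proofs

### A.1 Additional Theoretical Results

Assumption 1 is in force throughout. Put $A=\Sigma^{1/2}$ and $\sigma_j=\sqrt{\lambda_j}$. Consider two change functions $\delta_1,\delta_2$ whose difference lies in the range of $A$. By the Cameron–Martin formula, the likelihood ratio of the first law of the curves to the second is

$$e^{\eta N-\eta^2/2},\qquad 0\le\eta\le\sqrt T\,\|A^{-1}(\delta_1-\delta_2)\|,\tag{7}$$

where $N$ is standard normal under the second law. In particular, their total variation distance is at most $\eta$.

The first lemma perturbs $\delta$, and several copies of zero, into functions with equal spectral moments.

**Lemma 1** *There is a constant $a'\ge2$ such that, for every integer $m\ge2$ and every $\delta\ne0$, there are an index $j_0\ge m$ and functions $z_1,\dots,z_m$ with these properties.*

*[i] The $z_i$ lie in the closed spans of pairwise disjoint subsets of $\{\phi_j:j\ge j_0\}$.*

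*[ii] For every $i$ and every polynomial $p$ of degree at most $m$,*

$$\langle z_i,p(A)z_i\rangle=8m^2\|\delta\|^2\int_0^1p(\sigma_{j_0}v)\,dv.$$

*[iii] Each $z_i-\mathbb I(i=1)\delta$ lies in the span of the first $m^{a'}$ eigenfunctions, and*

$$\|A^{-1}\{z_i-\mathbb I(i=1)\delta\}\|\le m^{a'}\|\delta\|.$$

The second lemma is needed because $\delta$ itself may lie outside the range of $A$.

**Lemma 2** *There is a constant $a''$ such that $d_{TV}(P_{s\delta},P_{s'\delta})\le0.01$ whenever $T\|\delta\|^2\le1$, $|s|,|s'|\le2$ and $|s-s'|\le T^{-a''}$.*

The third is a standard analysis of the ridge statistic.

**Lemma 3** *There are constants $c_0,C_0,C_1$ and $C_2\ge1$ such that the following holds for $2\le k\le c_0T$, $n=\lceil C_1k\rceil$ and $\tau=C_2\sqrt k$. If $\delta=0$, then $\mathbb P(Q\le\tau)\ge0.97$. If $\delta\in\Theta_k$, then $\mathbb P(Q\ge4\tau)\ge0.97$.*

### A.2 Proofs of Theoretical Results

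**Proof of Lemma 1:** Put $\varepsilon=1/(16m^4)$ and $j_0=\lceil(2\kappa m/\varepsilon)^{1/\beta}\rceil$. Let $\xi_j=\sigma_j/\sigma_{j_0}$. For $j\ge j_0$,

$$\xi_j-\xi_{j+1}\le\frac{\lambda_j-\lambda_{j+1}}{\sigma_j\sigma_{j_0}}\le\kappa j_0^{-\beta}\le\frac\varepsilon{2m}.$$

Let $j_1$ be the first index with $\xi_{j_1}\le\varepsilon/2$. Then $j_0+m\le j_1\le m^C$. Split $\{j_0,\dots,j_1\}$ into its residue classes $J_1,\dots,J_m$ modulo $m$. For each $i$, every point of $[0,1]$ is within $\varepsilon$ of $\{\xi_j:j\in J_i\}$.

Let $\nu$ be any positive measure on $[0,1]$ of mass at most one. On polynomials of degree at most $m$, define

$$\Lambda(p)=8m^2\int_0^1p(v)\,dv-\int p\,d\nu.$$

We claim that $\Lambda(p)\ge0$ whenever $p(\xi_j)\ge0$ for all $j\in J_i$. Normalize so that $\max_{[0,1]}|p|=1$. Markov's polynomial inequality gives $|p'|\le2m^2$, so $p\ge-1/(8m^2)$ on $[0,1]$. Hence $p$ takes the value $1$, and the derivative bound gives $\int_0^1p_+\ge1/(4m^2)$. Thus $\int_0^1p\ge1/(8m^2)$, which proves the claim.

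By Farkas' lemma, there are $\omega_j\ge0$ with $\Lambda(p)=\sum_{j\in J_i}\omega_jp(\xi_j)$ for all such polynomials. Their sum is $\Lambda(1)\le8m^2$.

For $i\ge2$, use $\nu=0$. For $i=1$, let $\nu$ put mass $\langle\delta,\phi_j\rangle^2/\|\delta\|^2$ at $\xi_j$ for each $j>j_1$. Define

$$z_i=\|\delta\|\sum_{j\in J_i}\sqrt{\omega_j}\,\phi_j+\mathbb I(i=1)\sum_{j>j_1}\langle\delta,\phi_j\rangle\phi_j.$$

Properties [i] and [ii] follow. The function $z_i-\mathbb I(i=1)\delta$ lies in $\operatorname{span}(\phi_1,\dots,\phi_{j_1})$ and has norm at most $(\sqrt8m+1)\|\delta\|$. Since $j_1\le m^C$ and $\sigma_{j_1}\ge m^{-C}$, this gives [iii]. $\square$

**Proof of Theorem 1:** If $x=0$ or $\delta=0$, take a constant map with law $P_0$. Otherwise, rescale $x$ and $y$ so that $|x|=1$, and complete $x=x_1$ to an orthonormal basis $x_1,\dots,x_K$ of $\mathbb R^K$.

*Step 1: a chain inside $A$.* Apply Lemma 1 with $m=4K$ and put $M=8m^2\|\delta\|^2$. Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of the uniform distribution on $[0,\sigma_{j_0}]$. For $0\le l\le2K-1$, define $V_l:\mathbb R^K\to\mathcal H$ by

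$$V_lx_i=M^{-1/2}p_l(A)z_i.$$

By Lemma 1[i] and [ii], $V_l^*V_{l'}=\mathbb I(l=l')I$. The three-term recurrence of the $p_l$ gives scalars $b_l$ with

$$AV_l=b_{l+1}V_{l+1}+\tfrac12\sigma_{j_0}V_l+b_lV_{l-1},\qquad0\le l\le2K-2,\tag{8}$$

where the last term is absent for $l=0$.

*Step 2: the input as a rotation.* For $1\le i\le K$, put $\Pi_{2i-2}=O_K\cdots O_i$ and $\Pi_{2i-1}=O_K\cdots O_{i+1}$. Thus $\Pi_{2K-1}=I$. The operator

$$U=I+\sum_lV_l(\Pi_l-I)V_l^*$$

is orthogonal and satisfies $UV_l=V_l\Pi_l$.

Decompose $\mathcal H$ into the ranges of the $V_l$ and their joint orthogonal complement. On the last range and on the complement, $U$ is the identity. By (8) and symmetry, every nonzero block of $A$ involving one of the other ranges is a multiple of the identity, and either is diagonal or joins consecutive ranges. Conjugation by $U$ preserves the diagonal blocks. It multiplies the block from range $l-1$ to range $l$ by $\Pi_l^\top\Pi_{l-1}$, which is $O_i$ for $l=2i-1$ and $I$ for even $l$. Therefore

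$$U^*AU=A-N_I+N_O,\qquad N_O=\sum_{i=1}^Kb_{2i-1}\big(V_{2i-1}O_iV_{2i-2}^*+V_{2i-2}O_i^\top V_{2i-1}^*\big),$$

where $N_I$ is $N_O$ with every $O_i=I$. The summands act on mutually orthogonal subspaces, and each $O_i$ is orthogonal. Hence

$$N_O^2=N_I^2.\tag{9}$$

*Step 3: sampling.* Let $g_{tj}$ be independent standard normal variables. For a Hilbert–Schmidt operator $B$, write $Bg_t=\sum_jg_{tj}B\phi_j$. Define

$$\zeta_t=(A-N_I)g_t+u_t\sqrt M\,V_0y,\qquad X_t'=\zeta_t+N_Og_t.$$

The $\zeta_t$ do not depend on the input. By (9), the Gram matrix of the $X_t'$ has entries

$$\langle\zeta_t,\zeta_{t'}\rangle+\langle\zeta_t,N_Og_{t'}\rangle+\langle N_Og_t,\zeta_{t'}\rangle+\langle N_Ig_t,N_Ig_{t'}\rangle.$$

This expression is affine in $(O_1,\dots,O_K)$, and we take it as $\mathbf S$.

The curves $UX_t'$ have the same Gram matrix. They are independent and Gaussian, with covariance $U(U^*AU)^2U^*=\Sigma$ and means $u_t\delta'$, where

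$$\delta'=\sqrt M\,V_0\Pi_0y=\sum_{i=1}^K(x_i^\top\Pi_0y)z_i.$$

The coefficient of $z_1$ is $s$. Lemma 1[iii] gives $\|A^{-1}(\delta'-s\delta)\|\le\sqrt K|y|(4K)^{a'}\|\delta\|$. Now (7) proves (5). $\square$

**Proof of Theorem 2 and Corollary 1:** Let $h$ be the detector and $\pi_0=P_0(h=1)$. Apply Theorem 1 with $x=y=e_1$. The error in (5) is at most $1/20$. Thus $h(\mathbf S(O))$ has mean at least $\pi_0+1/5$ on yes-inputs and at most $\pi_0+1/20$ on no-inputs.

There are $(K!)^K$ inputs. By Hoeffding's inequality and a union bound, we can fix $O(K^2\log K)$ realizations of $\mathbf S$ so that the average of $h(\mathbf S(O))$ is within $0.01$ of its mean on every input. Comparing this average with $\pi_0+1/8$ solves $\mathrm{Perm}_K$.

Each fixed affine map, followed by the linear embedding, is absorbed into the first layer of a copy of the FENet. On a finite input set, $\mathbb I\{f>0\}=\operatorname{ramp}(Bf)$ for large $B$. One extra layer therefore suffices, which proves Theorem 2.

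For Corollary 1, take $T$ to be a sufficiently large fixed power of $K$. A detecting family would give networks of bounded depth and polynomial size for $\mathrm{Perm}_K$. Any specified entry of a product can be moved to position $(1,1)$ by a transposition at each end. The two facts in Section 2.4 then give $\mathsf{LOGSPACE}\subseteq\mathsf{TC}^0$. $\square$

**Proof of Lemma 2:** Put $\varepsilon=|s-s'|$. Write the Gram matrix as $ZZ^\top+B_s$, where $Z$ is the $T\times(T+1)$ matrix of the first $T+1$ scores. The remainder $B_s$ is independent of $Z$.

Changing $s$ to $s'$ in $Z$ costs at most $\varepsilon/\sigma_{T+1}$ in total variation. Coupling the remainders through the same noise gives $\mathbb E\|B_s-B_{s'}\|_{op}\le C\sqrt T\varepsilon$. Outside an event of probability $0.001$, their difference therefore has norm at most $\eta=C\sqrt T\varepsilon$. We may assume $\eta\le1$. It remains to compare $G=ZZ^\top$ with $G+\Delta$, for a fixed symmetric $\Delta$ with $\|\Delta\|_{op}\le\eta$.

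For a $T\times n$ matrix $Z=G^{1/2}\Omega$ with $\Omega\Omega^\top=I$, Lebesgue measure is proportional to $(\det G)^{(n-T-1)/2}\,dG\,d\Omega$, where $d\Omega$ is the invariant measure [Muirhead, 1982, Theorem 2.1.14]. Here $n=T+1$. If $\varphi$ is the Gaussian density of $Z$, the density of $G\succ0$ is thus

$$\varrho(G)\propto\int\varphi(G^{1/2}\Omega)\,d\Omega.$$

Let $\mathcal G=\{G\succ2\eta I,\ \operatorname{tr}G\le CT\}$. On this set, $\|(G-\Delta)^{1/2}-G^{1/2}\|_{op}\le\sqrt\eta$. The gradient of $\log\varphi$ is at most $T^C$ on the relevant ball. Hence $\varrho(G-\Delta)\ge(1-T^C\sqrt\eta)\varrho(G)$ on $\mathcal G$, and

$$d_{TV}(G,G+\Delta)\le\mathbb P(G\notin\mathcal G)+T^C\sqrt\eta.$$

For a large constant in $\mathcal G$, the trace condition fails with probability at most $0.001$. If $\lambda_{\min}(G)\le2\eta$, some row of $Z$ is within $\sqrt{2\eta T}$ of the span of the other rows. Given those rows, its component along a unit normal to their span is Gaussian with variance at least $\lambda_{T+1}$. This event therefore has probability at most $T\sqrt{2\eta T/\lambda_{T+1}}$. For large $a''$, the errors sum to less than $0.01$. $\square$

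**Proof of Lemma 3:** The curves $Y,Y',E_1,\dots,E_n$ are independent and Gaussian with covariance $\Sigma$. The $E_i$ are centered, and $Y,Y'$ have mean $\theta=\sqrt{q/2}\,\delta$.

The curves $(\Sigma+\lambda_k)^{-1/2}E_i$ have covariance $\Gamma=\Sigma(\Sigma+\lambda_k)^{-1}$, with $\|\Gamma\|_{op}\le1$ and $\operatorname{tr}\Gamma\le Ck$. For their sample covariance, the Gaussian moment bound of Koltchinskii and Lounici [2017] gives

$$\mathbb E\|\hat\Gamma-\Gamma\|_{op}\le C\big(\sqrt{\|\Gamma\|_{op}\operatorname{tr}\Gamma/n}+\operatorname{tr}\Gamma/n\big).$$

For large $C_1$, this norm is at most $1/2$ with probability at least $0.99$. On that event, $F=(\hat\Sigma+\lambda_k)^{-1}$ satisfies

$$\tfrac23(\Sigma+\lambda_k)^{-1}\preceq F\preceq2(\Sigma+\lambda_k)^{-1}.$$

Given the $E_i$, the statistic $Q$ has mean $m_F=\langle\theta,F\theta\rangle$ and variance

$$\operatorname{tr}\{(\Sigma F)^2\}+2\langle\theta,F\Sigma F\theta\rangle\le Ck+4m_F.$$

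Under the null, $m_F=0$. On $\Theta_k$, the bound $q\ge T/24$ gives $m_F\ge C_0\sqrt k/72$. Chebyshev's inequality proves both claims if we choose first $C_2$ and then $C_0$ large. A small $c_0$ ensures $n\le q/2$. $\square$

**Proof of Theorem 3:** *Step 1: multiplication.* For $g\ge2$, $B\ge1$ and $0<\varepsilon<1$, one hidden layer approximates a product of $g$ numbers in $[-B,B]$ within $\varepsilon$, with size and weights at most $(gB)^{Cg}/\varepsilon$. To see this, use

$$x_1\cdots x_g=\frac1{2^gg!}\sum_{\xi\in\{\pm1\}^g}\xi_1\cdots\xi_g\Big(\sum_i\xi_ix_i\Big)^g$$

and interpolate each power piecewise linearly. Values can be carried through a layer by $x=x_+-(-x)_+$.

*Step 2: reduction to inversion.* If $\mathbf b\in\mathbb R^T$ has zero sum, then $\mathbf b=T\sum_{t<T}(b_t-b_{t+1})\mathbf v_t$. All inner products among $Y,Y',E_i$ are therefore linear in $\tilde{\mathbf x}$, with coefficients of magnitude at most $2T$. Put

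$$H=\lambda_kI+(\langle E_i,E_j\rangle/n)_{i,j\le n},\qquad r_i=\langle E_i,Y\rangle/\sqrt n,\qquad r_i'=\langle E_i,Y'\rangle/\sqrt n.$$

The Woodbury identity gives $Q=\lambda_k^{-1}(\langle Y,Y'\rangle-\mathbf r^\top H^{-1}\mathbf r')$.

Let $M_0=200\operatorname{tr}\Sigma$ and $M_1=M_0+\lambda_1$. With probability at least $0.995$,

$$\operatorname{tr}\hat\Sigma\le M_0\qquad\text{and}\qquad\lambda_kI\preceq H\preceq M_1I.\tag{10}$$

Suppose a subnetwork computes $H^{-1}$ entrywise within $k^{-C_3}$ on (10), apart from an event of probability at most $0.01$. Put $\Xi=\|Y\|^2+\|Y'\|^2$. When (10) holds and $\Xi\le M_0+1$, the $r_i,r_i'$ are bounded by a constant and the entries of $H^{-1}$ by $1/\lambda_k$. For large $C_3$, Step 1 then gives one further layer, of size $k^C$, that computes $\tilde Q$ with $|\tilde Q-Q|\le1$. Define

$$f=-2+4\operatorname{ramp}\big(\operatorname{ramp}(\tilde Q/\tau-2)+(\Xi-M_0)_+\big).$$

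Under the null, $\Xi\le M_0$ with probability at least $0.99$, and $Q\le\tau$ then gives $f=-2$. Under the alternative, either $\Xi>M_0+1$, which forces $f=2$, or $Q\ge4\tau$ gives $f=2$. By Lemma 3, the failure probabilities sum to less than $0.1$. This proves (6).

*Step 3: inversion.* On (10), $H^{-1}=M_1^{-1}\sum_{i\ge0}(I-H/M_1)^i$, and $k^C$ terms give the required accuracy. Each term is a product of at most $k^C$ contractions. Pad it with identities and multiply $g=\lceil k^{1/d}\rceil$ matrices at a time. This takes $L_0\le Cd$ rounds, with $g^{L_0}\le k^C$.

An entry of a $g$-fold product is a sum of $n^{g-1}$ scalar products. By Step 1, each round takes one layer of size and weights at most $k^{Cg}$, for an operator-norm error $\varepsilon$ equal to any fixed negative power of $k$. As long as $g\varepsilon_i\le1$, the accumulated errors satisfy

$$\varepsilon_{i+1}\le(1+\varepsilon_i)^g-1+\varepsilon\le2g\varepsilon_i+\varepsilon.$$

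Hence $\varepsilon_{L_0}\le(2g)^{L_0}\varepsilon\le k^C\varepsilon$. Choosing $\varepsilon$ small enough completes the construction. $\square$

**Proof of Theorem 4:** In this proof, constants may also depend on $\gamma$ and on the given network family.

*[ii] implies [i].* Take $k=\lfloor c_0T\rfloor$, $t^*=\lfloor T/2\rfloor$ and $\delta=(2C_0\lambda_k\sqrt k/T)^{1/2}\phi_k$. Then $\delta\in\Theta_k$ and $T\|\delta\|^2\le T^{-1/2}$ for large $T$.

*[i] implies [iii].* Given $K$, let $T$ be a large fixed power of $K$. Let $h$ be the detector, of depth $L$, and put $\pi(s)=P_{s\delta_T}(h=1)$. We know that $\pi(1)\ge\pi(0)+1/4$, but $\pi$ need not be monotone. We therefore search over shifts and scales.

Let $p=(O_K\cdots O_1)_{11}$ and $\varepsilon=T^{-a''}$. Let $\xi$ range over an $\varepsilon/K$-net of $[0,1]$ and $r$ over an $\varepsilon/2$-net of $[0,K]$, both of polynomial size. Apply Theorem 1 in dimension $K+1$, to the matrices $O_i\oplus1$ and one identity, with

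$$x=e_1+e_{K+1},\qquad y=r(\xi e_{K+1}-e_1).$$

Then $s=r(\xi-p)$, and the error in (5) is at most $2K(K+1)^aT^{-\gamma/2}\le0.01$.

The matrices are linear in their one-hot codes, and there are at most $K^{3K}$ inputs. As in the proof of Theorem 2, a network of depth $L+1$ and polynomial size computes numbers $\hat\pi_{\xi,r}$ such that, on every input,

$$|\hat\pi_{\xi,r}-\pi(r(\xi-p))|\le0.02.$$

Suppose $p\ge1/K$. For some $\xi$, we have $|r(\xi-p)|\le\varepsilon$ for every $r$. Lemma 2 gives $\hat\pi_{\xi,r}\le\pi(0)+0.03$ for this $\xi$ and every $r$.

Suppose $p\le-1/K$. For every $\xi$, we have $1/K\le\xi-p\le2$, so some $r$ satisfies $|r(\xi-p)-1|\le\varepsilon$. Lemma 2 gives $\hat\pi_{\xi,r}\ge\pi(0)+0.22$ for this $r$.

It follows that

$$\sum_\xi\Big(1-10\sum_r\big(\hat\pi_{\xi,r}-\pi(0)-0.1\big)_+\Big)_+$$

is at least one in the first case and zero in the second. This solves $\mathrm{Rot}_K$ with depth $L+3$ and polynomial size.

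*[iii] implies [ii].* By Step 2 of the preceding proof, it suffices to approximate $H^{-1}$ on (10). For $\eta>0$,

$$\int_0^\infty e^{-\eta t}\sin(tH)\,dt=H(H^2+\eta^2I)^{-1},$$

which is within $\eta^2/\lambda_k^3$ of $H^{-1}$. Take $\eta=k^{-C}$, truncate the integral, and replace it by a Riemann sum. The truncation point, the number of nodes and the sum of the coefficients can all be taken polynomial in $k$. It is therefore enough to compute each entry of $\sin(tH)$, for $0\le t\le k^C$, within any fixed negative power of $k$.

The matrix $\sin(tH)$ is the upper right block of $e^{tJ}$, where

$$J=\begin{pmatrix}0&H\\-H&0\end{pmatrix}=\sum_{i,j\le n}H_{ij}J_{ij},\qquad J_{ij}=e_ie_{n+j}^\top-e_{n+j}e_i^\top.$$

The Lie–Trotter bound for skew-symmetric matrices gives

$$\Big\|e^{tJ}-\Big(\prod_{i,j}e^{tH_{ij}J_{ij}/m}\Big)^m\Big\|_{op}\le\frac{(tn^2M_1)^2}m.$$

Each factor is a plane rotation. Rounding all angles to multiples of $2\pi/K$ adds an error of at most $2\pi mn^2/K$. Choose $m$, and then a power of two $K\ge\max(mn^2+4,2n+1,8)$, large enough but polynomial in $k$.

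The code of each rotation is a step function of one entry $H_{ij}\in[-M_1,M_1]$, with polynomially many steps. One layer of steep ramps computes it exactly except near the jumps. The entries of $H$ have atomless laws that do not depend on $(\mu,\delta,t^*)$. Steep enough ramps therefore make the total failure probability at most $0.01$.

It remains to estimate an entry $p$ of the product from sign queries. A quarter turn or an identity at each end moves $p$ to position $(1,1)$ and leaves coordinate $K$ unused. Now add rotations of the $(1,K)$ plane, by $\vartheta$ on the right and by $\pi/4$ on the left, and pad with identities. The new $(1,1)$ entry is

$$\frac{\cos\vartheta}{\sqrt2}(p-\tan\vartheta).$$

Run the solver in parallel for all multiples $\vartheta$ of $2\pi/K$ in $[-\pi/4,\pi/4]$. One ramp layer turns its outputs into bits. Each bit equals $\mathbb I\{p>\tan\vartheta\}$ unless $|p-\tan\vartheta|<2/K$. The values $\tan\vartheta$ run from $-1$ to $1$ with gaps at most $4\pi/K$. Hence $-1$ plus the sum of the bits, weighted by these gaps, estimates $p$ within $O(1/K)$.

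The construction adds a bounded number of layers to the solver, has polynomial size, and uses $K\le k^C\le T^C$. The resulting family is $\ell$-deep. $\square$

**Proof of Theorem 5:** [i] Let $m$ be the largest integer with $(2m)^{a'}\le R^{1/4}$. Apply Lemma 1 with $2m$ in place of $m$. We compare $P_{z_1}$ with $P_{z_2}$, and then return to $P_\delta$ and $P_0$. For large $R$, we have $T\|z_1\|^2=T\|z_2\|^2=32m^2/R\le1$.

*Step 1: one unit.* As in Eldan and Shamir [2016], we use the fact that a unit sees only one line of the Fourier transform. Since $\sum_t|\mathbf v_t|^2\le1$, each $\mathbf w^\top\tilde{\mathbf x}$ equals $\operatorname{tr}(B\mathbf S_{\mathbf X})$ for a symmetric $B$ with Frobenius norm $\|B\|_F\le|\mathbf w|$. By homogeneity, take $\|B\|_F=1$. Let $\gamma_l$ be its eigenvalues, and let $\bar u_l$ be the coordinates of $(u_t)$ in its eigenbasis.

Under $P_z$, the variable $\xi=\operatorname{tr}(B\mathbf S_{\mathbf X})$ has characteristic function

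$$\psi(t)\exp\Big\{\sum_l\bar u_l^2\,\mathrm it\gamma_l\sum_j\frac{\langle z,\phi_j\rangle^2}{1-2\mathrm it\gamma_l\lambda_j}\Big\},\qquad\psi(t)=\prod_{l,j}(1-2\mathrm it\gamma_l\lambda_j)^{-1/2}.$$

The exponent has nonpositive real part. Put $v=2\lambda_{j_0}|t|$. Since $\sum_l\gamma_l^2=1$ and $j_0\ge2m$,

$$|\psi(t)|\le\prod_{j\le j_0}(1+4t^2\lambda_j^2)^{-1/4}\le(1+v^2)^{-m/2}.$$

For imaginary $w$, we have $|1-w|\ge1$, and $(1-w)^{-1}$ differs from $\sum_{r<m}w^r$ by at most $|w|^m$. By Lemma 1[ii], these polynomial parts contribute equally for $z_1$ and $z_2$. By Lemma 1[i], only indices $j\ge j_0$ occur. The two characteristic functions therefore differ by at most

$$2|t|\min(1,v^m)(1+v^2)^{-m/2}.$$

The two means of $\xi$ agree. Using $x_+=(x+|x|)/2$ and $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$, we get, for every bias $b$,

$$|\mathbb E_{P_{z_1}}(\xi+b)_+-\mathbb E_{P_{z_2}}(\xi+b)_+|\le\frac2\pi\int_0^\infty\frac{\min(1,v^m)}{(1+v^2)^{m/2}}\frac{dv}v\le2\cdot2^{-m/2}.$$

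The last step bounds the integrand by $2^{-(m-1)/2}\min(1,v^{-2})$.

*Step 2: the perturbed risk.* Summing over units shows that the two means of $f$ differ by at most $2\|f\|_*2^{-m/2}$. The function $\chi(x)=\log(1+e^x)$ is convex and 1-Lipschitz, and $\chi(x)+\chi(-x)\ge2\log2$. Jensen's inequality gives

$$\tfrac12\mathbb E_{P_{z_2}}\chi(f)+\tfrac12\mathbb E_{P_{z_1}}\chi(-f)\ge\log2-\|f\|_*2^{-m/2}.\tag{11}$$

*Step 3: change of measure.* We may assume $\mathcal R(f)\le\log2$. Let $(P,P',g)$ be either $(P_0,P_{z_2},\chi(f))$ or $(P_\delta,P_{z_1},\chi(-f))$. Under $P$, each normalized $\xi$ has variance at most $2\operatorname{tr}\Sigma^2+4\lambda_1T\|\delta\|^2\le C$. Since ReLU and $\chi$ are 1-Lipschitz, $g$ has standard deviation at most $C\|f\|_*$. Its mean is at most $2\log2$.

By Lemma 1[iii], the likelihood ratio (7) between the corresponding laws of the curves has $\eta\le R^{-1/4}$. Split according to whether $N\le R^{1/8}$. On the complement, apply Hölder's inequality with exponents $2,4,4$. Since $g\ge0$,

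$$\mathbb E_{P'}g\le e^{R^{-1/8}}\mathbb E_Pg+C(1+\|f\|_*)e^{-R^{1/4}/8}.$$

Combine this with (11). As $m\asymp R^{1/(4a')}$, the claim follows for small $c$ and large $R$.

[ii] Take $K=\lfloor(R/400)^{1/(2a)}\rfloor$ and $x=y=e_1$ in Theorem 1. For $\omega\in\{0,1\}^K$, let $O_i$ exchange the first two coordinates if $\omega_i=1$, and let $O_i=I$ otherwise. Then $O_i$ is affine in $\omega_i$, and $s$ indicates that $\omega$ has even parity.

By (2) and (5), some realization of $\mathbf S$ makes $\mathbb I\{p(\mathbf S(O))>0\}$ agree with even parity on at least a fraction $1/2+1/8-1/20$ of all $\omega$. Here $p(\mathbf S(O))$ is a polynomial in $\omega$ of degree at most $\deg p$. The sign of a polynomial of degree $D$ agrees with parity on at most a fraction $1/2+O((D+1)/\sqrt K)$ of the cube [Aspnes et al., 1994]. Hence $\deg p\ge c\sqrt K-1$, which gives the degree bound for large $R$. Finally, $L$ layers with an activation of degree $r$ compute a polynomial of degree at most $r^L$. $\square$
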